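\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,enumerate,fullpage}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title{The weakly dependent strong law of large numbers, uniformly over arithmetic progressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For centered random variables with $\E X_mX_n\le K(1+|m-n|)^{-\gamma}$, we determine the worst-case almost sure growth of the largest sum over an arithmetic progression in $\{1,\ldots,N\}$. The answer is a necessary and sufficient series test on nondecreasing normalizations. Abdesselam's rate in the strong law holds uniformly over all progressions, throughout this class, if and only if $\gamma\le\frac12$. For uniformly bounded variables the threshold is $\frac23$. The lower bounds include a stationary ergodic sequence of pairwise independent fair signs with progression sums exceeding $(N^2\log N)^{1/3}$ infinitely often, and neither exponent can be increased.
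\end{abstract}

\maketitle

\section{Introduction and main theorem}

Consider real random variables $X_1,X_2,\ldots$ of mean zero such that, for some $\gamma>0$ and $K>0$,
\begin{equation}\label{hyp}
\E X_mX_n\le\frac{K}{(1+|m-n|)^{\gamma}}\qquad\text{for all }m,n\ .
\end{equation}
For a finite set $J$, write $S(J)=\sum_{n\in J}X_n$. Abdesselam~\cite{Abd} proved that $S(\{1,\ldots,N\})=O(N^\beta\log N)$ almost surely, for every $\beta>\max(\frac12,1-\frac\gamma2)$. His variance estimate~\cite[Lemma 2]{Abd} covers arbitrary finite sets, and each fixed arithmetic progression obeys the same law. We find how far the law can be made uniform in the progression. For $0<\theta\le1$, let
\[
W_N^\theta=\max\left\{|S(P)|\ :\ P\subset\{1,\ldots,N\}\text{ is an arithmetic progression of difference at most }N^\theta\right\}\ .
\]
Thus $W_N=W_N^1$ involves all progressions.

For $2\le p\le\infty$, let $\mathcal{C}(\gamma,p)$ be the class of centered sequences which satisfy (\ref{hyp}) for some $K$ and have $\sup_n\|X_n\|_p<\infty$. The class considered in~\cite{Abd} is $\mathcal{C}(\gamma,2)$. Put $\theta_p=\frac{p}{3p-2}$ and $p'=\frac{p}{p-1}$, with the values $\frac13$ and $1$ when $p=\infty$. Given a positive nondecreasing sequence $(b_N)$, define, for $k\ge1$ and $N=2^k$,
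\[
s_k=\frac{N^{2-\gamma}}{b_N^2}\ ,\qquad
t_k=\begin{cases}
N^{1+\theta}(\log N)^2\,/\,b_N^{2} & \text{if }\theta<\theta_p\ ,\\[1mm]
N^{2-1/p}\,/\,b_N^{3-2/p} & \text{if }\theta\ge\theta_p\ ,
\end{cases}
\qquad
\kappa=\begin{cases}1 & \text{if }\theta<\theta_p\ ,\\[1mm] p' & \text{if }\theta\ge\theta_p\ .\end{cases}
\]

\begin{Theorem}
Let $\gamma>0$, $2\le p\le\infty$, $0<\theta\le1$, and let $(b_N)$ be positive and nondecreasing.
\begin{enumerate}[\rm(i)]
\item Every sequence in $\mathcal{C}(\gamma,p)$ satisfies $W_N^\theta=O(b_N)$ almost surely if and only if
\[
\sum_k(s_k+t_k)<\infty\ .
\]
\item Every strictly stationary sequence in $\mathcal{C}(\gamma,p)$ does so if and only if
\[
\sum_k(s_k+t_k^\kappa)<\infty\ .
\]
\end{enumerate}
In both parts, convergence gives $W_N^\theta=o(b_N)$ almost surely, and divergence gives an example with $\limsup W_N^\theta/b_N=\infty$ almost surely. The example satisfies {\rm(\ref{hyp})} with $|\E X_mX_n|$ on the left. It is uncorrelated if the terms involving $t_k$ have infinite sum, it takes the values $\pm1$ if $p=\infty$, and in part {\rm(ii)} it is a factor of an i.i.d.\ sequence, hence ergodic.
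\end{Theorem}

The optimal power of $N$ is therefore
\[
\max\left(1-\frac\gamma2\ ,\ \frac{1+\min(\theta,\theta_p)}{2}\right)\ ,
\]
and the full range of $\beta$ in~\cite{Abd} survives exactly when $\min(\theta,\theta_p)\le1-\gamma$. Under (\ref{hyp}) alone, one may include all progressions if $\gamma\le\frac12$. If $\frac12<\gamma<1$, one may include differences up to $N^{1-\gamma}$, but no higher power of $N$. If $\gamma\ge1$, no positive power is allowed. When $\gamma>\frac12$, the bound $W_N=O(N^{3/4}(\log N)^a)$ holds throughout $\mathcal{C}(\gamma,2)$ exactly for $a>\frac12$, and for its stationary members exactly for $a>\frac14$.

Pairwise independent fair signs belong to every class. For them, the test reduces to $\sum_k4^k/b_{2^k}^3<\infty$. In particular, there is a stationary ergodic sequence of such signs with
\[
\limsup_{N\to\infty}\frac{W_N}{(N^2\log N\log\log N)^{1/3}}=\infty\qquad\text{a.s.}
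\]
The law of our example is invariant under a global change of sign, so it is even three-wise independent. Four-wise independence would force $W_N\le N^{1/2+o(1)}$. Indeed, one then has $\E S(J)^4\le3|J|^2$, and these bounds add up to $O(N^2\log N)$ over all intersections of a dyadic block $B\subset\{1,\ldots,N\}$ with a residue class of modulus at most $|B|$.

The case of ordinary sums, formally $\theta=0$, has a long history. The strong law under (\ref{hyp}) is contained in the work of Lyons~\cite{Lyons}. Gaposhkin~\cite{Gap} obtained rates, with optimality statements, for wide-sense stationary sequences. The term $s_k$ already arises for ordinary sums, and the new content of the theorem lies in $t_k$. For linearly bounded block variances, the exact test for ordinary sums is $\sum_k2^kk^2/b_{2^k}^2<\infty$; see Tandori~\cite{Tan} and Lee~\cite{Lee}. Cuny~\cite{Cuny} showed that strict stationarity then saves a factor $\sqrt{\log N}$. By part (ii), no such saving exists for $0<\theta<\theta_p$. The quantity $W_N$ is the well-distribution measure of Mauduit and S\'ark\"ozy~\cite{MS1}, and for independent signs its typical order is $\sqrt N$~\cite{AKMMR,Ais}. An inequality in~\cite{MS2} bounds it by the empirical correlations of a sample path, but (\ref{hyp}) gives no control of these. For pairwise independent signs, Narayanan~\cite{Nar} showed that the worst expected maximum over intervals has order $\sqrt N\log N$. We know of no earlier lower bound for pairwise independent signs which exceeds $\sqrt N$ by a power of $N$.

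Our upper bounds combine the greedy dyadic decomposition used in~\cite{Abd} with a sum of squares over residue classes, of the kind studied by Roth~\cite{Roth}. For the lower bounds, we insert randomly translated profiles and then cancel their covariances. This general plan is also that of~\cite{Nar}. Here the profiles are modified Ramanujan sums, and we use the spacing of Farey fractions as in the large sieve. To see where $\frac23$ comes from, bias one residue class of a random modulus of size $Q$. This creates a sum of size $N/Q$ and costs a variance $1/Q$ per site. In frequency, the cost is spread over about $Q^2$ arcs of length $1/N$, so it fits under a flat spectrum when $Q^3\ge N$. Finally, we obtain bounded and exactly uncorrelated variables by extending to Poisson sums the classical formula for the covariance of the sine of a Gaussian process.

\section{Proof of the theorem}

From now on $N=2^k$ with $k\ge1$. The letters $c,C$ denote positive constants which do not depend on $k$. We will use twice that
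\begin{equation}\label{blow}
\sup_kt_k<\infty\quad\Longrightarrow\quad b_N^2\ge cN^{1+\min(\theta,\theta_p)}\ .
\end{equation}

We begin with the upper bounds, for which we may assume $\gamma<1$. Indeed, a value $\gamma\ge1$ can be lowered to any number in $(1-\min(\theta,\theta_p),1)$. This preserves (\ref{hyp}), and $\sum s_k$ remains finite by (\ref{blow}). For an interval $B$ of positive integers and a real number $Q\ge1$, let
\[
V(B,Q)=\sum_{Q\le q\le2Q}\ \sum_{a\bmod q}S\big(B\cap(a+q\Z)\big)^2\ .
\]
This single range of moduli controls all the smaller ones, which avoids the loss of a logarithm.

\begin{Lemma}\label{VLem}
For all integers $a$ and $1\le r\le Q$, we have $S(B\cap(a+r\Z))^2\le4V(B,Q)$. If {\rm(\ref{hyp})} holds with $\gamma<1$, then $\E V(B,Q)\le C(|B|Q+|B|^{2-\gamma})$, where $C$ depends only on $K$ and $\gamma$.
\end{Lemma}

\noindent{\bf Proof:}
Put $y=Q/r\ge1$. For each integer $j\in[y,2y]$, the class $a+r\Z$ splits into $j$ classes modulo $q=jr$. By the Cauchy--Schwarz inequality, this modulus contributes at least $j^{-1}S(B\cap(a+r\Z))^2$ to $V(B,Q)$. The sum of $j^{-1}$ over these $j$ is at least $\lfloor y\rfloor/(2y)\ge\frac14$, which proves the first claim.

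When the squares are expanded, all the coefficients are nonnegative. Hence the expected contribution of a modulus $q$ is at most
\[
K|B|\Big(1+2\sum_{1\le j\le|B|/q}(jq)^{-\gamma}\Big)\le K|B|\left(1+\frac{2|B|^{1-\gamma}}{(1-\gamma)q}\right)\ .
\]
There are at most $2Q$ moduli, each at least $Q$, and the second claim follows. \qed

\medskip
Let $R_N$ be the $\ell^p$ norm of the vector $(X_1,\ldots,X_N)$.

\begin{Lemma}\label{upLem}
Suppose {\rm(\ref{hyp})} holds with $\gamma<1$. Then
\[
\E(W_N^\theta)^2\le C\left(N^{1+\theta}(\log N)^2+N^{2-\gamma}\right)\ .
\]
Moreover, for every real $\ell\ge1$ there is a random variable $Y\ge0$ such that
\[
W_N\le6\,\ell^{1/p'}R_N+Y\ ,\qquad\E Y^2\le C\left(N^2/\ell+N^{2-\gamma}\right)\ .
\]
The constants depend only on $K$ and $\gamma$.
\end{Lemma}

\noindent{\bf Proof:}
For a power of two $M\le N$, cut $\{1,\ldots,N\}$ into dyadic blocks $B$ of length $M$, and let $Y(M,Q)=(\sum_BV(B,Q))^{1/2}$. Lemma \ref{VLem} gives
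\begin{equation}\label{YEq}
\|Y(M,Q)\|_2\le C\left(\sqrt{NQ}+\sqrt{NM^{1-\gamma}}\right)\ .
\end{equation}
A progression of difference $r$ is the difference of two nested sets of the form $\{1,\ldots,n\}\cap(a+r\Z)$, with $0\le n\le N$. The binary expansion of $n$ cuts $\{1,\ldots,n\}$ into consecutive dyadic blocks of strictly decreasing lengths. By Lemma \ref{VLem}, a block of length $M$ contributes at most $2Y(M,Q)$ in absolute value whenever $r\le Q$. Thus $W_N^\theta\le4\sum_MY(M,N^\theta)$, and summing (\ref{YEq}) over the $k+1$ values of $M$ proves the first claim.

For the second, use $Q=M/\ell$ on the blocks with $M\ge r\ell$. The remaining blocks form an interval of length less than $2r\ell$. It contains at most $3\ell$ points of $a+r\Z$, and by H\"older's inequality these contribute at most $3\ell^{1/p'}R_N$. We can therefore take $Y=4\sum_{M\ge\ell}Y(M,M/\ell)$. The bounds (\ref{YEq}) now form two geometric series, each dominated by its term $M=N$. \qed

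\medskip
Assume that the series in (i) or (ii) converges. By monotonicity, it suffices to prove that $W_{2N}^\theta/b_N\to0$ almost surely, so we apply Lemma \ref{upLem} at $2N$. If $\theta<\theta_p$, it gives $\sum_k\E(W^\theta_{2N}/b_N)^2<\infty$, which is enough.

Let $\theta\ge\theta_p$. For part (i) with $p<\infty$, choose $\ell=N^{1/p}b_N^{1-2/p}$. Then
\[
\E\left(\ell^{1/p'}R_{2N}/b_N\right)^p\le Ct_k\ ,\qquad\E(Y/b_N)^2\le C(t_k+s_k)\ ,
\]
so both ratios tend to zero almost surely. In part (ii), and in part (i) with $p=\infty$, we have $R_{2N}\le DN^{1/p}$ for some almost surely finite random variable $D$. This is Birkhoff's theorem when $p<\infty$, and it is obvious when $p=\infty$. Fix $\delta>0$ and choose $\ell=\delta\,b_N^{p'}N^{1-p'}$. Since $t_k^{p'}=N^{1+p'}b_N^{-2-p'}$, we obtain
\[
\ell^{1/p'}R_{2N}\le D\delta^{1/p'}b_N\ ,\qquad\E(Y/b_N)^2\le C\big(t_k^{p'}/\delta+s_k\big)\ .
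\]
Hence $\limsup W_{2N}/b_N\le6D\delta^{1/p'}$ almost surely, and we let $\delta\to0$. Both choices of $\ell$ are at least $1$ for large $k$, by (\ref{blow}). The upper bounds are proved.

\medskip
We turn to the examples. Let $\T=\mathbb{R}/\Z$, and write $\widehat\psi(\xi)=\sum_n\psi(n)e^{-2\pi in\xi}$ for $\psi\in\ell^2(\Z)$. The next lemma builds a stationary sequence from a list of profiles $\psi_k$. On average, the $k$-th profile is inserted $u_k$ times per interval of length $2^k$.

\begin{Lemma}\label{plantLem}
Let $I\subset\mathbb{N}$ and $A\ge1$. Let $f\ge0$ be an even function on $\T$ with $\int f\le A$, and with Fourier coefficients $\rho(n)$. For each $k\in I$, let $u_k\in(0,1]$ and $\lambda_k\ge1$, and let $(\psi_k,J_k)$ be a random pair taking finitely many values, where $\psi_k\in\ell^2(\Z)$ is real and $J_k\subset\{1,\ldots,2^k\}$. Suppose that
\begin{enumerate}[\rm(a)]
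\item $\psi_k\ge0$ on $J_k$, and $\sum_{n\in J_k}\psi_k(n)\ge\lambda_k/A$;
\item $f_0:=\sum_ku_k2^{-k}\,\E|\widehat\psi_k|^2\le f$ almost everywhere;
\item $\sum_ku_k2^{-k}\,\E\|\psi_k\|_{\ell^p}^p\le A$ if $p<\infty$, and $|\psi_k|\le1$ for all $k$ if $p=\infty$.
\end{enumerate}
Then there is a factor $X=(X_n)_{n\in\Z}$ of an i.i.d.\ sequence, with the same law as $-X$ and with values $\pm1$ if $p=\infty$, such that
\[
\|X_0\|_p\le C\ ,\qquad|\E X_mX_n|\le C|\rho(m-n)|\quad(m\ne n)\ ,
\]
and such that, for every finite $I'\subset I$,
\begin{equation}\label{hit}
\PP\Big(\bigcup_{k\in I'}E_k\Big)\ge c\,\min\Big(1,\sum_{k\in I'}u_k\Big)\ .
\end{equation}
Here $E_k$ is the event that $|S(x+J)|\ge c\lambda_k$ for some possible value $J$ of $J_k$ and some integer $x\in(2N,3N]$. The constants depend only on $A$ and $p$.
\end{Lemma}

\noindent{\bf Proof:}
Let $\alpha=(k,x,\psi,J,\epsilon)$ range over all tuples with $k\in I$, $x\in\Z$, $(\psi,J)$ a possible value of $(\psi_k,J_k)$, and $\epsilon=\pm1$. Set
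\[
g_\alpha(n)=\epsilon\,\psi(n-x)\ ,\qquad\nu_\alpha=\tfrac12\,u_k2^{-k}\,\PP\big((\psi_k,J_k)=(\psi,J)\big)\ .
\]
By Parseval's identity, $\sum_\alpha\nu_\alpha g_\alpha(m)g_\alpha(n)$ is the Fourier coefficient of $f_0$ at $m-n$. Let $G$ be a centered stationary Gaussian sequence with spectral density $f-f_0$, realized as a moving average of independent standard Gaussians. Then
\begin{equation}\label{fill}
\E G_mG_n+\sum_\alpha\nu_\alpha g_\alpha(m)g_\alpha(n)=\rho(m-n)\ .
\end{equation}
Take Poisson variables $\Pi_\alpha$ with means $\nu_\alpha$, and uniform variables $U_n$ on $[-1,1]$, all independent of each other and of the Gaussians. Put $\phi_\alpha=g_\alpha$ if $p<\infty$, and $\phi_\alpha=\arcsin g_\alpha$ if $p=\infty$. Define
\[
Z_n=G_n+\sum_\alpha\Pi_\alpha\phi_\alpha(n)\ ,\qquad
X_n=\begin{cases}Z_n&\text{if }p<\infty\ ,\\ \operatorname{sgn}(\sin Z_n-U_n)&\text{if }p=\infty\ .\end{cases}
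\]
In the sum, we group the pairs of tuples which differ only in $\epsilon$. The grouped terms are independent and symmetric, with total variance at most $\pi^2A/4$, so the sum converges unconditionally in $L^2$. The construction commutes with translations. Thus $X$ is a factor of an i.i.d.\ sequence, and it has the same law as $-X$.

If $p<\infty$, the covariance of $X$ is $\rho$, by (\ref{fill}). Rosenthal's inequality~\cite{Ros} bounds the $p$-th absolute moment of a sum of independent centered variables $\zeta_j$ by $C_p\big((\sum\E\zeta_j^2)^{p/2}+\sum\E|\zeta_j|^p\big)$. Since $\nu_\alpha\le1$, we have $\E\Pi_\alpha^p\le C\nu_\alpha$, and (c) gives $\|X_0\|_p\le C$.

If $p=\infty$, the Gaussian and Poisson characteristic functions give
\[
\E\cos(Z_m\mp Z_n)=\exp\Big(-\tfrac12\E(G_m\mp G_n)^2+\sum_\alpha\nu_\alpha\big[\cos(\phi_\alpha(m)\mp\phi_\alpha(n))-1\big]\Big)\ .
\]
Expand the cosine on the right, and use $\sin\phi_\alpha=g_\alpha$ together with (\ref{fill}). The exponent becomes $-v\pm\rho(m-n)$, where
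\[
v=\E G_0^2+\sum_\alpha\nu_\alpha\big[1-\cos\phi_\alpha(m)\cos\phi_\alpha(n)\big]\ge0\ .
\]
Therefore, for $m\ne n$,
\[
\E X_mX_n=\E\sin Z_m\sin Z_n=e^{-v}\sinh\rho(m-n)\ .
\]
As $|\rho|\le A$, this proves the covariance bound. Similarly, the inequality $1-\cos\phi_\alpha\le g_\alpha^2$ gives
\[
\sigma:=\E\cos Z_0=\exp\Big(-\tfrac12\E G_0^2-\sum_\alpha\nu_\alpha[1-\cos\phi_\alpha(0)]\Big)\ge e^{-A}\ .
\]

To prove (\ref{hit}), fix a tuple $\alpha=(k,x,\psi,J,+1)$ and let $\mu=\sum_{n\in J}\psi(n)\ge\lambda_k/A$. Let $X^\pm$ be obtained by replacing $Z$ with $Z\pm\phi_\alpha$, keeping the same $U_n$. Let $S^\pm$ be the sum of $X^\pm$ over $x+J$, and let $\Delta=S^+-S^-$. If $p<\infty$, then $\Delta=2\mu$. If $p=\infty$, then
\[
\E(X_n^+-X_n^-\mid Z)=2\psi(n-x)\cos Z_n\ ,
\]
so $\E\Delta=2\sigma\mu$. Given $Z$, the events $X_n^+\ne X_n^-$ for $n\in x+J$ are independent, with probabilities at most $\psi(n-x)$. Hence $\E\Delta^2\le4(\mu^2+\mu)\le4(1+A)\mu^2$, and the Cauchy--Schwarz inequality gives $\PP(|\Delta|\ge\sigma\mu)\ge\sigma^2/(4+4A)$. In both cases there is $c_1>0$, depending only on $A$, such that
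\begin{equation}\label{pm}
\PP(|S^+|\ge c_1\lambda_k)+\PP(|S^-|\ge c_1\lambda_k)\ge2c_1\ .
\end{equation}
Now let $\Sigma=\sum\Pi_\alpha\mathbf{1}\{|S(x+J)|\ge c_1\lambda_k\}$, where the sum is over the tuples with $k\in I'$ and $2^{k+1}<x\le3\cdot2^k$. Their weights $\nu_\alpha$ add up to $\Lambda=\sum_{k\in I'}u_k$. The Poisson identity $\E[\Pi_\alpha\Phi(Z,U)]=\nu_\alpha\E\Phi(Z+\phi_\alpha,U)$ and (\ref{pm}) give $\E\Sigma\ge c_1\Lambda$. Also, $\Sigma$ is at most a Poisson variable of mean $\Lambda$, so $\E\Sigma^2\le\Lambda+\Lambda^2$. It follows that $\PP(\Sigma>0)\ge c_1^2\Lambda/(1+\Lambda)$, which implies (\ref{hit}). \qed

\medskip
We next construct the profiles. For real $M\ge2$, let
\[
w_M(n)=M\int_0^{1/M}\sin(2\pi n\xi)\,d\xi=\frac{\sin^2(\pi n/M)}{\pi n/M}\ ,\qquad w_M(0)=0\ .
\]
Then $|w_M|\le1$, and $w_M(n)\ge0$ for $n\ge0$. Almost everywhere, $|\widehat w_M|$ equals $M/2$ on the arc $|\xi|<1/M$ and vanishes off it.

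For $Q\ge1$, let $\mathcal{F}(Q)\subset\T$ be the set of reduced fractions with denominator in $(Q,2Q]$. Distinct fractions with denominators at most $2Q$ are at least $1/(4Q^2)$ apart, so $|\mathcal{F}(Q)|\le4Q^2$. The mean value of Euler's function gives $|\mathcal{F}(Q)|\sim9Q^2/\pi^2$. Fix $Q_0\ge1$ such that $|\mathcal{F}(Q)|\ge\frac34Q^2$ for $Q\ge Q_0$. We write $H(F,M)$ for the union of the open arcs of radius $1/M$ centered at the points of $F$.

\begin{Lemma}\label{combLem}
Let $Q\ge1$, $8Q^2\le M\le N$ and $\lambda>0$. Let $F=-F\subset\mathcal{F}(Q)$ satisfy $|F|\ge Q^2/2$. Put
\[
L=\log_2(2N/M)\ ,\qquad h=\frac{\lambda Q}{ML}\ .
\]
There is a random pair $(\psi,J)$ taking finitely many values, where $\psi$ is real and $J\subset\{1,\ldots,N\}$ is a progression of difference at most $2Q$, with the following properties. One has $\psi\ge0$ on $J$, and $\sum_{n\in J}\psi(n)\ge c\lambda$ with an absolute constant $c>0$. Moreover,
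\[
\frac1N\,\E|\widehat\psi|^2\le\frac{\lambda^2}{NQL^2}\,\mathbf{1}_{H(F,M)}\ ,\qquad|\psi|\le h\ ,\qquad\frac1N\|\psi\|_{\ell^p}^p\le\frac{h^p}{Q}\quad(2\le p<\infty)\ .
\]
\end{Lemma}

\noindent{\bf Proof:}
Let $F^q$ be the set of elements of $F$ with denominator $q$. The sets $F^q$ of size less than $Q/8$ contain at most $Q^2/4$ points in total, and every $F^q$ has size at most $2Q$. So at least $Q/8$ values of $q$ satisfy $|F^q|\ge Q/8$. Choose $q$ uniformly among them, and set
\[
\psi(n)=\frac{h}{2Q}\,w_M(n)\sum_{\xi\in F^q}e^{2\pi in\xi}\ ,\qquad J=q\Z\cap\{1,\ldots,N\}\ .
\]
Then $\psi$ is real, $|\psi|\le h$, and $\psi\ge hw_M/16\ge0$ on $J$. Since $M\ge4q$, for each integer $1\le j\le N/M$ the interval $[(j-\frac34)M,(j-\frac14)M]$ contains at least $M/(4q)$ points of $J$. On that interval $w_M\ge1/(2\pi j)$. Summing over $j$ gives $\sum_J\psi\ge chML/Q=c\lambda$.

The arcs forming $H(F,M)$ are disjoint, because $M\ge8Q^2$. Thus $|\widehat\psi|=\frac{hM}{4Q}\mathbf{1}_{H(F^q,M)}$, and a given arc is used with probability at most $8/Q$. This bounds $\E|\widehat\psi|^2$ by $h^2M^2Q^{-3}\mathbf{1}_{H(F,M)}$, as claimed. Finally, $H(F^q,M)$ has measure at most $4Q/M$, so $\|\psi\|_{\ell^2}^2\le h^2M/Q$ and $\|\psi\|_{\ell^p}^p\le h^pN/Q$. \qed

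\medskip
In a stationary example all scales share one spectrum, so their arcs have to be kept apart.

\begin{Lemma}\label{sepLem}
For $k\in I$, let $Q_k\ge Q_0$ and $M_k>0$. Suppose that $Q_j\ge2Q_k$ and $M_j\ge M_k$ whenever $j>k$, and that $\sum_{k\in I}Q_k^2/M_k\le1/256$. Then there are sets $F_k=-F_k\subset\mathcal{F}(Q_k)$, with $|F_k|\ge Q_k^2/2$, such that the sets $H(F_k,M_k)$ are pairwise disjoint.
\end{Lemma}

\noindent{\bf Proof:}
Let $F_j$ consist of the points of $\mathcal{F}(Q_j)$ at distance at least $2/M_k$ from $\mathcal{F}(Q_k)$, for every $k<j$ in $I$. This ensures symmetry and disjointness. A point $\xi\in\mathcal{F}(Q_k)$ does not belong to $\mathcal{F}(Q_j)$, and the set $\{\xi\}\cup\mathcal{F}(Q_j)$ is $1/(4Q_j^2)$-separated. Hence $\xi$ excludes at most $16Q_j^2/M_k$ points. The total number excluded is at most $64Q_j^2\sum_kQ_k^2/M_k\le Q_j^2/4$. \qed

\medskip
It remains to choose the parameters. Suppose that the series in (i) or (ii) diverges. We work with its part involving $t_k$ if that part diverges, and with $\sum s_k$ otherwise. The chosen series has the form $\sum_ka_kb_N^{-d}$, where $d>0$ and $a_{k+3}\le Ca_k$. Hence $\sum_ka_k(z_kb_{8N})^{-d}=\infty$ if $z_k\to\infty$ slowly enough. Put
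\[
\lambda_k=\max\big(a_k^{1/d},\ z_kb_{8N}\big)\ .
\]
\emph{From now on, $s_k$ and $t_k$ are computed with $\lambda=\lambda_k$ in place of $b_N$.} The chosen series still diverges, its terms are at most $1$, and $\lambda_k/b_{8N}\to\infty$. It suffices to arrange that, almost surely,
\begin{equation}\label{goal}
W_{8N}^\theta\ge c\lambda_k\quad\text{for infinitely many }k\ .
\end{equation}
We are free to discard finitely many $k$, or any set of $k$ on which the series converges.

The sequence of Lemma \ref{plantLem} satisfies (\ref{goal}) whenever $\sum_{k\in I}u_k=\infty$ and each $J_k$ is a progression of difference at most $N^\theta$. Indeed, (\ref{hit}) then gives $\PP(\limsup E_k)\ge c$. By ergodicity, almost surely some translate of $X$ belongs to $\limsup E_k$. The progressions in $E_k$ lie in $(2N,4N]$, and any fixed translate of this interval lies in $[1,8N]$ for large $k$.

\medskip
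\noindent{\bf Case 1: $\theta<\theta_p$ and $\sum t_k=\infty$.}
Fix a small $\varepsilon>0$, and discard the $k$ with $\lambda>N^{(1+\theta)/2+\varepsilon}$. Take
\[
u_k=t_k\ ,\qquad Q=N^\theta/4\ ,\qquad M=N^{1-\varepsilon}\ .
\]
In the notation of Lemma \ref{combLem}, we have $L\ge\varepsilon\log N$ and
\[
\frac{u_k\lambda^2}{NQL^2}\le\frac{4}{\varepsilon^2}\ ,\qquad hQ^{-1/p}\le CN^{(\theta/\theta_p-1)/2+2\varepsilon}\ ,\qquad\frac{Q^2}{M}\le N^{2\theta-1+\varepsilon}\ .
\]
Since $\theta<\theta_p\le\frac12$, both exponents are negative for small $\varepsilon$. Restrict $k$ to a residue class modulo $\lceil1/\theta\rceil$ on which $\sum u_k$ diverges, and discard finitely many more values. Lemma \ref{sepLem} then applies. Inserting its sets into Lemma \ref{combLem} gives profiles which satisfy (a)--(c) with $f$ constant. Lemma \ref{plantLem} provides an uncorrelated stationary example, which serves for both (i) and (ii).

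\medskip
\noindent{\bf Case 2: part (ii), $\theta\ge\theta_p$ and $\sum t_k^{p'}=\infty$.}
Write $\tau_k=t_k^{p'}=N^{1+p'}\lambda^{-2-p'}\le1$. Call $k$ a record if $2^{k/2}\tau_k\ge2^{j/2}\tau_j$ for all $j\le k$. If $k$ is the last record not exceeding a given $j$, then $\tau_j\le2^{-(j-k)/2}\tau_k$. So $\sum\tau_k$ diverges along the records, and hence along the set $I$ of records in some residue class modulo $12$. For $k\in I$, take
\[
T_k=1+\sum_{j\in I,\,j\le k}\tau_j\ ,\qquad u_k=\frac{\tau_k}{T_k}\ ,\qquad Q=\frac{(N/\lambda)^{p'}}{4T_k}=\frac{(N\tau_k)^{\theta_p}}{4T_k}\ ,\qquad M=N\ .
\]
By the Abel--Dini theorem, $\sum\tau_k/T_k=\infty$ and $\sum\tau_k/T_k^2<\infty$. From one element of $I$ to the next, $N\tau_k$ grows by a factor at least $64$, while $T_k$ at most doubles. As $\theta_p\ge\frac13$, the number $Q$ at least doubles. Once $N\tau_k\ge1$, we also have $Q^2/M\le\tau_k/T_k^2$, because $\theta_p\le\frac12$. Thus Lemma \ref{sepLem} applies after finitely many $k$ are discarded. Furthermore, $2Q\le N^\theta$, $L=1$, and
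\[
\frac{u_k\lambda^2}{NQ}=4\ ,\qquad h=\frac{(N/\lambda)^{p'-1}}{4T_k}\ .
\]
If $p=\infty$, then $h\le1$. If $p<\infty$, then $u_kh^p/Q\le\tau_k/T_k^p$, which is summable. Conditions (a)--(c) hold with $f=4$, and we again obtain an uncorrelated stationary example.

\medskip
\noindent{\bf Case 3: part (i), $\theta\ge\theta_p$ and $\sum t_k=\infty$.}
Discard the $k$ with $t_k<N^{-1/6}$, and take
\[
u_k=t_k\ ,\qquad Q=\frac{t_k\lambda^2}{4N}=\tfrac14N^{1-1/p}\lambda^{2/p-1}\ ,\qquad M=N\ .
\]
The inequality $t_k\le1$ means that $\lambda^2\ge N^{1+\theta_p}$. The two expressions for $Q$ therefore give $N^{1/6}/4\le Q\le N^{\theta_p}/4$. For large $k$, Lemma \ref{combLem} applies with $F=\mathcal{F}(Q)$, $L=1$ and $h=\frac14(\lambda^2/N)^{1/p}$. We have $u_k\lambda^2/(NQ)=4$. Also $u_kh^p/Q\le1$ if $p<\infty$, and $h\le1$ if $p=\infty$.

Apply Lemma \ref{plantLem} separately to each singleton $I=\{k\}$, with $f=4$ and with $A$ independent of $k$. Take the resulting sequences $X^{(k)}$ to be independent. Put $X_n=X_n^{(k)}$ for $2N<n\le4N$, and use independent fair signs at all the remaining sites. This sequence is uncorrelated and bounded in $L^p$. The events $E_k$ are independent, with $\PP(E_k)\ge ct_k$, so the second Borel--Cantelli lemma gives (\ref{goal}).

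\medskip
\noindent{\bf Case 4: only $\sum s_k$ diverges.}
Applied to the original $b_N$, the implication (\ref{blow}) shows that $\gamma<1$. Discard the $k$ with $\lambda>N$ or $k<5$, and take
\[
u_k=s_k\ ,\qquad\psi_k(n)=\frac\lambda N\,w_N(n)\cos\frac{6\pi n}{N}\ ,\qquad J_k=\{1,\ldots,N/32\}\ .
\]
Then $|\psi_k|\le1$. Condition (a) holds, because on $J_k$ the cosine is at least $\frac12$ and $w_N(n)\ge n/N$. The function $u_kN^{-1}|\widehat\psi_k|^2$ equals $N^{1-\gamma}/16$ for $2/N<|\xi|<4/N$, and vanishes elsewhere, up to a null set. These bands are disjoint, so (b) holds with $f(\xi)=|\xi|^{\gamma-1}$ on $[-\frac12,\frac12]$. For $n\ge1$,
\[
\rho(n)=2n^{-\gamma}\int_0^{n/2}y^{\gamma-1}\cos(2\pi y)\,dy=O(n^{-\gamma})\ .
\]
Lemma \ref{plantLem}, used with $p=\infty$, gives a stationary sequence of signs which satisfies (\ref{goal}) and the two-sided form of (\ref{hyp}). It belongs to $\mathcal{C}(\gamma,p)$ for every $p$. This completes the proof of the theorem. \qed

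\end{document}
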